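# A Maximal Equational Theory for Weak Bisimulation via Prioritized Parameterized Coinduction

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental proof of weak bisimilarity must record which steps guard each hypothesis, because some up-to techniques are sound only behind a visible step. Zakowski, He, Hur and Zdancewic gave a sound equational theory of this kind for streams, with four knowledge parameters.

This paper strengthens their theory to a *maximal* one and extends it to every labelled transition system. The new rules include transitivity behind visible steps, parallel composition and, on streams, concatenation in both arguments. When labels are sorted into $n$ levels, a version with $2n$ parameters also allows hiding behind any label of higher level than those hidden. Adding any rule that the theory does not already validate makes it unsound.

Maximality follows from a classification that holds in every complete lattice: the maximal theories with base, accumulation and cut rules correspond exactly to nested well-ordered chains. This also gives a necessary and sufficient condition for a family of up-to techniques to be sound in such a theory. The proofs are classical and have not been mechanized.

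## 1 Introduction

A coinductive proof assumes its own conclusion, and it is sound because the assumption is used only behind a guard. For weak bisimilarity, guards differ in strength. Rewriting with a known equivalence can create an internal step $\tau$, so a proof that both rewrites and counts $\tau$ as a guard may be circular [Sangiorgi and Milner 1992]. Rewriting cannot create a visible step.

Parameterized coinduction [Hur et al. 2013] lets hypotheses be collected during a proof, and the companion [Pous 2016] gathers many up-to techniques into one closure. Zakowski et al. [2020] combined incremental reasoning with the distinction between the two guards. Their main theorem is the soundness of an equational theory for streams, `euttG`, built from their generalized parameterized coinduction, `gpaco`. They also showed that the companion of the bisimulation functor cannot be added to it.

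Three difficulties remain. First, `euttG` lacks natural rules: two hypotheses cannot be chained by transitivity, for example. Second, compatibility conditions, including those that distinguish two kinds of step [Pous 2007; Aristizábal et al. 2016; Biernacki et al. 2019], are sufficient for soundness but do not characterize it. Third, two kinds of guard are too few once contexts may hide events.

We make the following contributions.

- **A maximal equational theory** (Theorem 5.2). It applies to any transition system, with no assumption on determinism, branching or divergence. On streams it has all the rules of `euttG` and strictly more. For streams with four parameters we compute it explicitly. Behind visible steps it is then the greatest sound theory with the visible-step rule, symmetry, transitivity and transducer contexts (Theorem 5.8).

- **An exact soundness criterion.** We introduce *prioritized parameterized coinduction*, which allows any finite number of guard levels in any complete lattice. We classify its maximal theories (Theorem 3.8) and characterize the sound sets of rules (Corollary 3.9), in particular the sound extensions of `euttG`.

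- **A comparison with diacritical techniques.** Zakowski et al. conjectured that these can be expressed in `gpaco`, and suggested that their own rewriting rule might fit the diacritical framework. For the compatibility conditions of Definition 4.4, we prove the first statement. We show that the second fails on an infinitely branching transition system, where our theory still has the rule.

Section 2 reviews `euttG` and its limits. Section 3 develops the general theory, and Section 4 constructs a maximal theory from a family of functors. Section 5 applies the construction to weak bisimulation. Section 6 discusses related work. We use classical logic and ordinals throughout.

## 2 Background: `euttG` and a Motivating Example

### 2.1 Notations

We work in a complete lattice $(C,\sqsubseteq)$ and order tuples and functions pointwise. An element $x$ is *closed* under a monotone map $u$ if $u(x)\sqsubseteq x$. Meets of closed elements are closed.

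A *stream* is a sequence of internal steps $\tau$ and events from $\mathbb N$, either infinite or terminated by $\epsilon$. Its *observation* $\mathrm{obs}(s)$ is obtained by erasing every $\tau$ and replacing $\epsilon$ by a label $\checkmark$. Streams are weakly bisimilar, $s\approx t$, exactly when their observations agree.

We write $\mathrm{lead}(s)\in\mathbb N\cup\{\infty\}$ for the number of leading $\tau$s of $s$. Concatenation is $s\mathbin{+\!\!+}t$, and $s\backslash A$ is $s$ with each event in $A$ replaced by $\tau$. We write $s\gtrsim t$ if $t$ arises from $s$ by deleting finitely many $\tau$s from each block of consecutive $\tau$s. For a relation $R$, put

$$
\begin{aligned}
a\cdot R&=\{(a\cdot s,\ a\cdot t)\mid (s,t)\in R\},\\
\mathcal U(R)&=\{(s,t)\mid s\approx s',\ t\approx t',\ (s',t')\in R\},\\
\mathcal D(R)&=\{(s,t)\mid s\gtrsim s',\ t\gtrsim t',\ (s',t')\in R\},\\
\mathcal C(R)&=\{(h\mathbin{+\!\!+}s,\ h'\mathbin{+\!\!+}t)\mid h\approx h',\ (s,t)\in R\}.
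\end{aligned}
$$

### 2.2 The Theory `euttG`

The relation `euttG` has four parameters, subject to the invariant $r_\beta\subseteq r_\tau\subseteq g_\tau\subseteq g_\beta$. The $r$'s hold unlocked knowledge and the $g$'s hold guarded knowledge. The subscripts $\tau$ and $\beta$ refer to internal and visible steps. We list the parameters in the order $G=G(r_\tau,g_\tau,r_\beta,g_\beta)$. Zakowski et al. prove the rules of Figure 1.

| Rule | Statement |
|---|---|
| Init | $G(\emptyset,\emptyset,\emptyset,\emptyset)\subseteq{\approx}$ |
| Final, Ret | ${\approx}\subseteq G$; in particular $(\epsilon,\epsilon)\in G$ |
| Base | $r_\tau\subseteq G$ |
| Acc | $x\subseteq G(r_\tau,\,g_\tau\cup x,\,r_\beta,\,g_\beta\cup x)$ implies $x\subseteq G$ |
| TransD, ConcatC | $\mathcal D(G)\subseteq G$ and $\mathcal C(G)\subseteq G$ |
| $\tau$-Step | $\tau\cdot G(g_\tau,g_\tau,r_\beta,g_\beta)\subseteq G$ |
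| TransU | $\mathcal U(G(r_\beta,r_\beta,r_\beta,g_\beta))\subseteq G$ |
| $\beta$-Step | $a\cdot G(g_\beta,g_\beta,g_\beta,g_\beta)\subseteq G$ for each event $a$ |

**Figure 1.** The rules of `euttG`.

### 2.3 Example: `euttG`'s Shortcomings

By its definition, $G$ is the $\mathcal D$-closure of $\mathcal U(r_\beta)\cup r_\tau$ together with a value of the bisimulation functor. That functor never relates streams that begin with different events. So such a pair belongs to $G$ only if it belongs to $\mathcal D(\mathcal U(r_\beta)\cup r_\tau)$. Hence three principles fail in $G$, and do not follow from Figure 1.

- *Transitivity.* If all four parameters are $\{(1\epsilon,2\epsilon),(2\epsilon,3\epsilon)\}$, then $(1\epsilon,3\epsilon)\notin G$.
- *Concatenation in both arguments.* With the same parameters, $(1\,1\epsilon,\ 2\,2\epsilon)\notin G$.
- *Rewriting below the head.* If $r_\beta=\emptyset$ and the other parameters are $\{(1\tau\epsilon,2\tau\epsilon)\}$, then $(1\epsilon,2\epsilon)\notin G$.

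Hiding raises a deeper problem. Suppose that $(s_0,s_1)$ and $(t_0,t_1)$ both solve

$$x_0\approx 0\cdot(x_1\backslash\{1\}),\qquad x_1\approx 1\cdot(x_0\mathbin{+\!\!+}x_1).\tag{1}$$

We would like to assume $s_0\approx t_0$ and $s_1\approx t_1$, rewrite with (1), take a step, and cancel the common contexts. But a rule that cancels hiding cannot be added to Figure 1, even if it is allowed only after a visible step. Accumulate $X=\{(1\,2\epsilon,\ 1\,3\epsilon)\}$. Then $\beta$-Step and TransU reduce $X$ to $(\tau2\epsilon,\tau3\epsilon)$, which is $X$ with $1$ hidden. The false equation $X$ would follow.

In (1), the event $1$ is strong enough to guard rewriting, but only $0$ is strong enough to guard hiding. We need a theory that can tell them apart.

## 3 Prioritized Parameterized Coinduction

### 3.1 Prioritized Incremental Reasoning

The last three rules of Figure 1 share a pattern: each copies one parameter over all the parameters to its left. We take this pattern as a definition.

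Fix $n\ge1$. The *priorities* are $1,\dots,2n$, and the *parity order* on them is

$$2n-1\prec\dots\prec3\prec1\prec2\prec4\prec\dots\prec2n.$$

**Definition 3.1 (Contexts).** A *context* is a tuple $\Gamma\in C^{2n}$ such that $p\preceq q$ implies $\Gamma_p\sqsubseteq\Gamma_q$. We write $\bot$ for the least context, and $\Gamma+x$ for the result of joining $x$ to each even component. The *shift* $\Gamma{\uparrow}p$ is given by $(\Gamma{\uparrow}p)_q=\Gamma_{\max(p,q)}$.

The numerical maximum is $\preceq$-monotone in each argument. Hence $\Gamma{\uparrow}p$ is a context, and $p\preceq q$ implies $\Gamma{\uparrow}p\sqsubseteq\Gamma{\uparrow}q$. Also $\Gamma{\uparrow}1=\Gamma$ and $(\Gamma{\uparrow}p){\uparrow}q=\Gamma{\uparrow}\max(p,q)$.

**Definition 3.2 (Theories and rules).** A *theory* is a map $E$ from contexts to $C$ satisfying:

- **Base.** $\Gamma_1\sqsubseteq E(\Gamma)$.
- **Acc.** If $x\sqsubseteq E(\Gamma+x)$, then $x\sqsubseteq E(\Gamma)$.
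- **Cut.** If $\Delta_q\sqsubseteq E(\Gamma{\uparrow}q)$ for all $q$, then $E(\Delta)\sqsubseteq E(\Gamma)$.

It is *maximal* if no strictly larger theory has the same value at $\bot$.

A *rule* is a monotone map $\Phi:C^{2n}\to C$. A map $E$ *validates* $\Phi$ if, for all contexts $\Gamma$,

$$\Phi\bigl(E(\Gamma{\uparrow}1),\dots,E(\Gamma{\uparrow}2n)\bigr)\sqsubseteq E(\Gamma).$$

A monotone map $u:C\to C$ *at priority* $p$ is the rule $(x_1,\dots,x_{2n})\mapsto u(x_p)$.

Thus $E(\bot)$ is what can be proved without hypotheses. An accumulated hypothesis is usable when the highest priority crossed since its introduction is even. Cut allows lemmas with hypotheses to be reused. Validating a family of rules is the same as validating its join.

Figure 1 is the case $n=2$. Final is a constant rule, $\mathcal D$ and $\mathcal C$ have priority 1, $\tau$-Step has priority 2, TransU has priority 3, and $\beta$-Step has priority 4.

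**Lemma 3.3.** *Let $E$ be a theory, and put $\bar\Gamma_q=E(\Gamma{\uparrow}q)$.*

1. *$E$ is monotone.*
2. *$\bar\Gamma$ is a context, $\Gamma\sqsubseteq\bar\Gamma$, and $E(\bar\Gamma{\uparrow}q)=\bar\Gamma_q$ for all $q$.*
3. *$E$ validates $\Phi$ if and only if $\Phi(\Gamma)\sqsubseteq E(\Gamma)$ for all contexts $\Gamma$. Hence every theory above $E$ validates all the rules that $E$ does.*

*Proof.* Base gives $\Gamma_q\sqsubseteq E(\Gamma{\uparrow}q)$, so Cut implies item 1. It follows that $\bar\Gamma$ is a context above $\Gamma$. Since $(\bar\Gamma{\uparrow}q)_p=E((\Gamma{\uparrow}q){\uparrow}p)$, Cut gives $E(\bar\Gamma{\uparrow}q)\sqsubseteq\bar\Gamma_q$, and Base gives the converse.

For item 3, validity means $\Phi(\bar\Gamma)\sqsubseteq E(\Gamma)$ for all $\Gamma$. One direction uses $\Gamma\sqsubseteq\bar\Gamma$, and the other uses $E(\bar\Gamma)=E(\Gamma)$. ∎

Figure 1 does not mention Cut, but requiring it excludes no set of rules.

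**Lemma 3.4 (Cut).** *For each rule $\Phi$ there is a least map $E_\Phi$ that satisfies Base and Acc and validates $\Phi$. It is a theory.*

*Proof.* The three conditions are preserved by pointwise meets, so the least map $E=E_\Phi$ exists. The map $\Gamma\mapsto\bigsqcap_{\Delta\sqsupseteq\Gamma}E(\Delta)$ also satisfies them, because shifting and adding $x$ are monotone in the context. By leastness it equals $E$, so $E$ is monotone.

Write $\Delta\lhd\Gamma$ for the premise of Cut, and put $E'(\Delta)=\bigsqcap\{E(\Gamma)\mid\Delta\lhd\Gamma\}$. Suppose that $\Delta\lhd\Gamma$. Then:

- $\Delta_1\sqsubseteq E(\Gamma)$.
- $\Delta{\uparrow}p\lhd\Gamma{\uparrow}p$, so $E'(\Delta{\uparrow}p)\sqsubseteq E(\Gamma{\uparrow}p)$ for every $p$.
- $\Delta+x\lhd\Gamma+x$ by monotonicity and Base, so $E'(\Delta+x)\sqsubseteq E(\Gamma+x)$.

These facts show in turn that $E'$ satisfies Base, validates $\Phi$, and satisfies Acc. Hence $E\sqsubseteq E'$, which is Cut. ∎

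### 3.2 Scales

Our models measure a goal by its position in a well-ordered chain, with a coarser subchain for each stronger guard.

**Definition 3.5 (Scale).** A *scale* $K$ is a sequence $K_1\supseteq\dots\supseteq K_n$ of subsets of $C$ such that:

- $K_1$ is well-ordered by $\sqsupseteq$;
- each $K_i$ is closed under all meets, and so contains $\top$;
- the least element $z$ of $K_1$, called the *bottom* of $K$, belongs to $K_n$.

For $c\in K_1$, let $c^{2i-1}$ be the greatest element of $K_i$ below $c$. Let $c^{2i}$ be the meet of the elements of $K_i$ strictly above $c$. Both belong to $K_i$. The tuple $\hat c=(c^1,\dots,c^{2n})$ is a context, it is monotone in $c$, and $c^1=c$.

For $x\in C$, let $h_{2i-1}(x)$ be the least element of $K_i$ above $x$. Let $h_{2i}(x)$ be the greatest element of $K_i$ that is not above $x$, or $z$ if there is none. Because $K_1$ is a chain,

$$h_p(x)\sqsubseteq c\iff x\sqsubseteq c^p\qquad(c\in K_1).\tag{2}$$

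Indeed, for $p=2i-1$ both sides say that some element of $K_i$ lies between $x$ and $c$. For $p=2i$, both say that every element of $K_i$ strictly above $c$ is above $x$.

Define

$$E_K(\Gamma)=\max_p\,h_p(\Gamma_p).$$

By (2), $E_K(\Gamma)$ is the least $c\in K_1$ with $\Gamma\sqsubseteq\hat c$.

**Theorem 3.6 (Soundness).** *$E_K$ is a theory, and $E_K(\bot)=z$. It validates a rule $\Phi$ if and only if $\Phi(\hat c)\sqsubseteq c$ for all $c\in K_1$. In particular, it validates a monotone map $u$*

- *at priority $2i-1$ if and only if every element of $K_i$ is closed under $u$;*
- *at priority $2i$ if and only if $u(d)\sqsubseteq h_{2i}(d)$ for every $d\in K_i$.*

*Proof.* Base and $E_K(\bot)=z$ are immediate. Fix $\Gamma$ and put $c=E_K(\Gamma)$.

For Acc, let $x\sqsubseteq E_K(\Gamma+x)$ and $e=\max(c,h_2(x))$. Then $\Gamma\sqsubseteq\hat e$, and $x\sqsubseteq e^2\sqsubseteq e^{2i}$ for all $i$. So $x\sqsubseteq E_K(\Gamma+x)\sqsubseteq e$. Thus $x\sqsubseteq c$ or $x\sqsubseteq h_2(x)$. In the second case $h_2(x)=z$ by definition, and again $x\sqsubseteq c$.

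For Cut, let $p\in\{2i-1,2i\}$ and $e=c^p$. We show that $\hat c{\uparrow}p\sqsubseteq\hat e$, one component $q$ at a time.

- If $q\le p$, we need $e\sqsubseteq e^q$. This always holds for even $q$, and it holds for odd $q$ because $e\in K_i$.
- If $q=2j-1>p$, then $c^q\sqsubseteq e$ and $c^q\in K_j$. So $c^q\sqsubseteq e^q$.
- If $q=2j>p$, it suffices to show that any $d\in K_j$ strictly above $e$ is strictly above $c$. For even $p$ this holds because $e\sqsupseteq c$. For odd $p$ it holds because $d\in K_i$ and $e$ is the greatest element of $K_i$ below $c$.

Since $\Gamma\sqsubseteq\hat c$, we obtain $E_K(\Gamma{\uparrow}p)\sqsubseteq c^p$ for every $p$. The premise of Cut therefore gives $\Delta\sqsubseteq\hat c$, that is, $E_K(\Delta)\sqsubseteq c$.

The criterion for $\Phi$ follows from Lemma 3.3(3), since $E_K(\hat c)=c$ and every $\Gamma$ is below $\hat c$ for $c=E_K(\Gamma)$. For the special cases, take $c=h_p(d)$ in one direction and $d=c^p$ in the other, and use (2). ∎

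### 3.3 Completeness and Maximality

Conversely, every theory is a meet of theories of scales.

**Theorem 3.7 (Representation).** *Let $E$ be a theory and $\Gamma$ a context. There is a scale $K$ with bottom $z=E(\bot)$ such that $E\sqsubseteq E_K$ and $E_K(\Gamma)=E(\Gamma)$.*

*Proof.* We build $K_n$ first, and obtain each $K_i$ by filling the gaps of $K_{i+1}$.

*Frames.* A *frame of level $i$* is a tuple $\pi=(r_{i+1},g_{i+1},\dots,r_n,g_n)$ that forms the last $2(n-i)$ components of a context. Its *interval* is $[r_{i+1},g_{i+1}]$. The frame of level $n$ is empty and has interval $[z,\top]$. For $x\sqsubseteq y$ in the interval, let

$$\langle x,y\rangle=(x,\dots,x,y,\pi)$$

be the context with $2i-1$ copies of $x$. Call $x$ *saturated* if $E\langle x,x\rangle\sqsubseteq x$. Call $(x,y)$ a *step* if $y$ is saturated and $E\langle x,y\rangle\sqsubseteq x$. By monotonicity, the lower end of a step is saturated, and so is any nonempty meet of saturated elements.

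Both endpoints of the level-$n$ interval are saturated; for $z$ this follows from Cut. If $(x,y)$ is a step in $\pi$ and $i>1$, then $(x,y,\pi)$ is a frame of level $i-1$. Its endpoints are saturated too, because $E\langle x,y\rangle\sqsubseteq x$ and $E(y,\dots,y,x,y,\pi)\sqsubseteq E\langle y,y\rangle\sqsubseteq y$.

*Descent.* Let $x\sqsubset y$ be saturated in a frame, and put $x'=E\langle x,y\rangle$. Base and monotonicity give $x\sqsubseteq x'\sqsubseteq y$. Shifts by $q\le2i-1$ leave $\langle x,y\rangle$ unchanged, so Cut gives $E\langle x',y\rangle\sqsubseteq x'$. Thus $(x',y)$ is a step.

Moreover $x'\ne y$. Otherwise

$$y\sqsubseteq E\langle x,y\rangle\sqsubseteq E(\langle x,x\rangle+y),$$

and Acc would give $y\sqsubseteq E\langle x,x\rangle\sqsubseteq x$.

Iterate this descent, taking meets at limits. The result is a *path* from $y$ to $x$: a chain with these endpoints that is well-ordered by $\sqsupseteq$, is closed under nonempty meets, and has steps as its consecutive pairs.

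*The scale.* Let $K_n$ be a path from $\top$ to $z$. Suppose that $K_{i+1}$ has been built, and that each consecutive pair $(x,y)$ in it is a step of some frame $\pi$. Insert between $y$ and $x$ a path in the frame $(x,y,\pi)$, and let $K_i$ be the result.

The set $K_i$ is well-ordered, being an ordinal sum of well-orders. It is closed under meets: a nonempty subset either lies eventually in one inserted path, or has the same meet as a subset of $K_{i+1}$. So $K$ is a scale with bottom $z$.

*$E$ is below $E_K$.* It suffices to show $E(\hat c)\sqsubseteq c$ for each $c\in K_1$. Suppose first that $K_1$ has an element $e$ immediately above $c$. Then $(c,e)$ is a step in a level-1 frame $\pi$. Each pair $(r_j,g_j)$ in $\pi$ is consecutive in $K_j$, and $r_j\sqsubseteq c\sqsubset g_j$. Hence $\hat c=(c,e,\pi)$, and $E(\hat c)\sqsubseteq c$.

Any other $c\neq\top$ is a meet of elements $c'$ of this first kind, and $E(\hat c)\sqsubseteq E(\widehat{c'})\sqsubseteq c'$ for each of them. The case $c=\top$ is trivial.

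*Agreement at $\Gamma$.* We now choose the paths more carefully. Let $\gamma=\bar\Gamma$. By Lemma 3.3(2), $(\gamma_{2i-1},\gamma_{2i})$ is a step in the frame $\pi_i=(\gamma_{2i+1},\dots,\gamma_{2n})$. Whenever $\pi_i$ occurs in the construction, use a path that descends to $\gamma_{2i}$, takes this step if its ends differ, and continues down from $\gamma_{2i-1}$.

The frame $\pi_n$ occurs. If $\pi_i$ occurs and $i>1$, then either $\pi_{i-1}$ occurs or $\gamma_1=\dots=\gamma_{2i}\in K_i$. So for every $j$, both $\gamma_{2j-1}$ and $\gamma_{2j}$ belong to $K_j$, and no element of $K_j$ lies strictly between them. This gives $\Gamma\sqsubseteq\gamma\sqsubseteq\hat c$ for $c=\gamma_1$. Hence $E_K(\Gamma)\sqsubseteq\gamma_1=E(\Gamma)$. ∎

**Theorem 3.8 (Maximal theories).** *The map $K\mapsto E_K$ is a bijection from scales onto maximal theories. Every theory lies below a maximal theory with the same value at $\bot$.*

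*Proof.* By Theorem 3.7, it suffices to show that two scales with the same bottom and $E_K\sqsubseteq E_{K'}$ are equal.

Consider the context that has $x$ at the positions $q\succeq p$ and $\bot$ elsewhere. It is below $\hat c$ exactly when $x\sqsubseteq c^p$, so $E_K$ maps it to $h_p(x)$. Hence $h_p\sqsubseteq h'_p$ for every $p$.

For $d\in K'_i$ we get $h_{2i-1}(d)\sqsubseteq d$, so $K'_i\subseteq K_i$. Suppose that $d\in K_i\setminus K'_i$, and put $e=h'_{2i-1}(d)\sqsupset d$. Then $d\sqsubseteq h_{2i}(e)\sqsubseteq h'_{2i}(e)$. Since the common bottom is not above $e$, the last term is an element of $K'_i$ that is not above $e$. It is above $d$, which contradicts the choice of $e$. ∎

The formula defining $E_K$ is itself a rule, and $E_K$ validates it. By Lemma 3.4, therefore, adding an invalid rule to the valid rules of $E_K$ derives something not below $z$ from no hypotheses.

**Corollary 3.9 (Exact criterion).** *Let $z\in C$, and let $\Phi$ be a rule that includes Final, meaning that $z\sqsubseteq\Phi(\bot)$. Then $E_\Phi(\bot)\sqsubseteq z$ if and only if some scale $K$ with bottom $z$ satisfies $\Phi(\hat c)\sqsubseteq c$ for all $c\in K_1$. In that case $E_\Phi$ is the pointwise meet of the theories of all such scales.*

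*Proof.* For any such scale, Theorem 3.6 and leastness give $E_\Phi\sqsubseteq E_K$. Conversely, suppose that $E_\Phi(\bot)\sqsubseteq z$. By Final and Lemma 3.4, $E_\Phi$ is a theory with $E_\Phi(\bot)=z$. Theorem 3.7 gives, for each $\Gamma$, a scale with bottom $z$ whose theory is above $E_\Phi$ and agrees with it at $\Gamma$. That theory validates $\Phi$ by Lemma 3.3(3). ∎

Taking for $\Phi$ the rules of Figure 1 together with arbitrary further rules, we obtain a characterization of the sound extensions of `euttG`.

## 4 Up-to Reasoning: The Stable Scale

### 4.1 A Scale for a Family of Functors

Let $F_1,\dots,F_n:C\to C$ be monotone, one for each kind of step. Let $z$ be the greatest fixed point of $\bigsqcap_jF_j$. We descend towards $z$, but apply $F_j$ only to approximants that are already bisimulations for the lower kinds of step.

**Definition 4.1 (Stable scale).** An element $x$ is *$i$-stable* if $x=\top$, or if $x\sqsubseteq F_j(x)$ for all $j<i$. For each ordinal $\alpha$, define the *approximant*

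$$R_\alpha=\bigsqcap\{F_j(R_\beta)\mid\beta<\alpha,\ 1\le j\le n,\ R_\beta\text{ is }j\text{-stable}\}.$$

Let $K_i$ be the set of all meets of $i$-stable approximants.

**Lemma 4.2 (Step).** *$K$ is a scale with bottom $z$, and $\bigsqcap_jF_j(E_K(\Gamma{\uparrow}2j))\sqsubseteq E_K(\Gamma)$ for all $\Gamma$.*

*Proof.* The sequence starts at $\top$, descends, and takes meets at limits. So the approximants are well-ordered by $\sqsupseteq$ and closed under meets. By induction they are all above $z$.

The sequence is eventually constant, say at $R$. Every element is 1-stable, so $R\sqsubseteq F_1(R)$. Then $R$ is 2-stable, so $R\sqsubseteq F_2(R)$, and so on. Hence $R=z$ and $z\in K_n$.

Given $c\in K_1$, take the least $\alpha$ with $R_\alpha=c$. A $j$-stable $R_\beta$ with $\beta<\alpha$ belongs to $K_j$ and is strictly above $c$, so $c^{2j}\sqsubseteq R_\beta$. Therefore $\bigsqcap_jF_j(c^{2j})\sqsubseteq R_\alpha$, and Theorem 3.6 applies. ∎

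To validate a technique at priority $2i-1$, it now suffices to show that the $i$-stable approximants are closed under it. The next lemma is the tool for doing so.

**Lemma 4.3 (Stable coinduction).** *Suppose that $y\sqsubseteq F_j(y)$ for all $j<i$. Suppose also that $y\sqsubseteq F_j(R_\beta)$ whenever $j\ge i$, $\beta<\alpha$ and $R_\beta$ is $j$-stable. Then $y\sqsubseteq R_\alpha$.*

*Proof.* We show $y\sqsubseteq R_\delta$ by induction on $\delta\le\alpha$. The constraints with $j\ge i$ hold by assumption. For $j<i$ and $\beta<\delta$, we have $y\sqsubseteq F_j(y)\sqsubseteq F_j(R_\beta)$. ∎

### 4.2 Diacritical Techniques and `gpaco`

Let $n=2$ and $F(x_1,x_2)=F_1(x_1)\sqcap F_2(x_2)$. The diacritical approach distinguishes strong techniques $S$, usable after any step, from techniques $W$ usable only after a step of the second kind. The following definition is modelled on that of Aristizábal et al. [2016]. Write $S^*$ for the least closure operator above $S$, and $W^*$ for the least one above $S\sqcup W$.

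**Definition 4.4 (Diacritical compatibility).** Monotone maps $S,W$ are *diacritically compatible* if, for all $x,x_1,x_2$:

(a) $x\sqsubseteq x_1\sqcap x_2\sqcap F(x_1,x_2)$ implies $S(x)\sqsubseteq F(S^*x_1,\,W^*x_2)$;

(b) $x\sqsubseteq x_2\sqcap F(x,x_2)$ implies $W(x)\sqsubseteq F\bigl(S^*(x\sqcup W(S^*x)),\,W^*x_2\bigr)$.

**Lemma 4.5.** *Suppose that (a) holds, and that (b) holds for all 2-stable $x_2$. Then the theory of the stable scale validates $S$ at priority 1 and $W$ at priority 3.*

*Proof.* We show by induction that $R_\alpha$ is closed under $S$, and under $W$ if it is 2-stable. We may assume $R_\alpha\ne\top$. Let $\gamma$ range over the indices of 2-stable approximants, which include $0$. For $\delta>0$ we have

$$R_\delta=\bigsqcap_{\beta,\gamma<\delta}F(R_\beta,R_\gamma).$$

By (a) and the induction hypothesis, $S(R_\alpha)\sqsubseteq F(R_\beta,R_\gamma)$ for all $\beta,\gamma<\alpha$. So $R_\alpha$ is closed under $S$.

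Now let $R_\alpha$ be 2-stable, and put $y=S^*(R_\alpha\sqcup W(R_\alpha))$. By (b), $W(R_\alpha)\sqsubseteq F(y,R_\gamma)$ for $\gamma<\alpha$. We show $y\sqsubseteq R_\delta$ by induction on $\delta\le\alpha$. If $y\sqsubseteq R_\beta$ for all $\beta<\delta$, then $W(R_\alpha)\sqsubseteq R_\delta$. Since $R_\delta$ is above $R_\alpha$ and closed under $S$, we get $y\sqsubseteq R_\delta$. The case $\delta=\alpha$ gives $W(R_\alpha)\sqsubseteq R_\alpha$. ∎

For a functor $f$ and a base closure operator $b$, `gpaco` is defined by

$$\hat G^b_f\;r\;g=b\bigl(r\sqcup\nu y.\,f(b(r\sqcup g\sqcup y))\bigr).$$

**Lemma 4.6.** *For any $n$ and any scale $K$, we have $E_K(\Gamma)=\hat G^{h_1}_{h_2}\;r\;\Gamma_2$, where $r=\Gamma_1\sqcup\bigsqcup_{p\ge3}h_p(\Gamma_p)$.*

*Proof.* The map $h_1$ is a closure operator. By (2), $h_1$ and $h_2$ preserve binary joins, $h_2h_1=h_2$, and $h_2\sqsubseteq h_1$. Since $y\sqsubseteq h_2(y)$ forces $y\sqsubseteq z$, we have $\nu y.\,h_2(x\sqcup y)=h_2(x)$. So the right-hand side is $h_1(r)\sqcup h_2(\Gamma_2)$, which is $E_K(\Gamma)$. ∎

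Thus every maximal theory is an instance of `gpaco`, and a single instance supports all diacritically compatible techniques at once. Restricting (b) to stable $x_2$ is a real gain: Appendix A shows that rewriting by weak bisimilarity need not be diacritically compatible.

## 5 A Maximal Equational Theory for Weak Bisimulations

### 5.1 Transition Systems with Levels

Fix a labelled transition system and $n\ge2$. Give $\tau$ *level* 1, and give each visible label a level in $\{2,\dots,n\}$. Write $\overset{\tau}{\Rightarrow}$ for zero or more $\tau$-transitions, and $\overset{a}{\Rightarrow}$ for $\overset{\tau}{\Rightarrow}\xrightarrow{a}\overset{\tau}{\Rightarrow}$.

A *challenge* of a pair $(p,q)$ is a transition of one component. It is *answered in* a relation $x$ if the other component has a weak transition with the same label such that the resulting pair is in $x$. Let $F_j(x)$ be the set of pairs all of whose level-$j$ challenges are answered in $x$. The greatest fixed point of $\bigcap_jF_j$ is weak bisimilarity $\approx$.

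Streams form such a system, with transitions $\tau\cdot s\xrightarrow{\tau}s$, $a\cdot s\xrightarrow{a}s$ and $\epsilon\xrightarrow{\checkmark}\tau^\omega$. Its weak bisimilarity is the relation of Section 2.1.

We use two standard operators, for a set $A$ of visible labels. The transitions of $p\backslash A$ are those of $p$, with labels in $A$ turned into $\tau$. In $p\parallel_Aq$, the components move together on labels in $A$ and separately on all other labels. Both operators remain in place after a transition. On streams, only events are hidden.

We replace $\gtrsim$ by a larger relation, which constrains internal steps only up to the first visible label.

**Definition 5.1 (Head expansion).** Let $\gtrsim_h$ be the greatest relation contained in $\approx$ such that, whenever $p\gtrsim_hp_0$:

1. if $p\xrightarrow{\tau}p'$, then either $p'\gtrsim_hp_0$, or $p_0\xrightarrow{\tau}p_0'$ with $p'\gtrsim_hp_0'$;
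2. if $p\xrightarrow{a}p'$ with $a$ visible, then $p_0\xrightarrow{a}p_0'$ with $p'\approx p_0'$;
3. if $p_0\xrightarrow{\tau}p_0'$, then $p\overset{\tau}{\Rightarrow}p'$ with $p'\gtrsim_hp_0'$.

On streams, the relation "$s\approx t$ and $\mathrm{lead}(s)\ge\mathrm{lead}(t)$" satisfies these clauses and contains $\gtrsim$. So $\gtrsim_h$ allows any rewriting by $\approx$ that adds no leading $\tau$.

### 5.2 The Equational Theory

| Rule | Priority | Technique $u(R)$ |
|---|---|---|
| Sym | 1 | the converse of $R$ |
| TransH | 1 | $\{(p,q)\mid p\gtrsim_hp_0,\ q\gtrsim_hq_0,\ (p_0,q_0)\in R\}$ |
| Par | 1 | $\{(p_1\parallel_Ap_2,\ q_1\parallel_Aq_2)\mid(p_1,q_1),(p_2,q_2)\in R\}$ |
| Concat | 1 | $\{(p_1\mathbin{+\!\!+}p_2,\ q_1\mathbin{+\!\!+}q_2)\mid(p_1,q_1),(p_2,q_2)\in R\}$ |
| Trans | 3 | $R\circ R$ |
| TransU | 3 | ${\approx}\circ R\circ{\approx}$ |
| Hide | $2i-1$ | $\{(p\backslash A,\ q\backslash A)\mid(p,q)\in R\}$, if all labels in $A$ have level below $i\le n$ |

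**Figure 2.** The up-to rules. A row with priority $k$ states that $u(E(\Gamma{\uparrow}k))\subseteq E(\Gamma)$. Par and Hide apply when the system has these operators. Concat applies to streams.

**Theorem 5.2 (Main theorem).** *For any transition system with levels, the theory $E$ of the stable scale of $F_1,\dots,F_n$ has the following properties.*

1. *It satisfies Base, Acc and Cut. Moreover $E(\bot)={\approx}$, and ${\approx}\subseteq E(\Gamma)$ for all $\Gamma$.*
2. *(Step) If, for every $j$, each level-$j$ challenge of $(p,q)$ is answered in $E(\Gamma{\uparrow}2j)$, then $(p,q)\in E(\Gamma)$.*
3. *It validates the applicable rules of Figure 2.*
4. *Every strictly larger theory relates two states that are not weakly bisimilar in the context $\bot$.*

*For streams and $n=2$, the relation $E(r_\tau,g_\tau,r_\beta,g_\beta)$ satisfies all the rules of Figure 1. None of Trans, Concat and TransH follows from those rules.*

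We first prove the closure properties behind item 3. Every $R_\alpha$ contains $\approx$ and, by induction, is symmetric. So we need only treat challenges of the left component. Every 2-stable approximant $R$ satisfies $R\subseteq F_1(R)$. This includes $\top$, because a $\tau$-challenge can be answered by not moving.

**Lemma 5.3 (Trans).** *Every 2-stable approximant is an equivalence relation.*

*Proof.* We use induction on $\alpha$. Let $R=R_\alpha$ be 2-stable, and put $y=R\circ R$. From a pair in $R$, any sequence of $\tau$-transitions is answered in $R$. Hence $y\subseteq F_1(y)$.

Let $\beta<\alpha$, let $R_\beta$ be $j$-stable with $j\ge2$, and let $p\mathrel Rq\mathrel Rr$. A level-$j$ transition $p\xrightarrow{a}p'$ has an answer

$$q\overset{\tau}{\Rightarrow}q_1\xrightarrow{a}q_2\overset{\tau}{\Rightarrow}q'\qquad\text{with }(p',q')\in R_\beta.$$

The state $r$ answers the first part in $R$ and the middle transition in $R_\beta$. It answers the last part in $R_\beta$ too, because $R_\beta$ is 2-stable. So $r\overset{a}{\Rightarrow}r'$ with $(q',r')\in R_\beta$, and $(p',r')\in R_\beta$ by the induction hypothesis. Lemma 4.3 with $i=2$ gives $y\subseteq R$. ∎

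**Lemma 5.4 (TransH, Par, Concat).** *Every approximant is closed under these three techniques.*

*Proof.* We use induction on $\alpha$. Let $\beta<\alpha$, and let $R_\beta$ be $j$-stable. Since $u(R_\beta)\subseteq R_\beta$ by the induction hypothesis, it suffices to answer in $u(R_\beta)$ or in $R_\beta$ each level-$j$ challenge of a pair in $u(R_\alpha)$. We use $R_\alpha\subseteq R_\beta$ freely.

*TransH.* Let $p\gtrsim_hp_0$, $q\gtrsim_hq_0$ and $(p_0,q_0)\in R_\alpha$. Suppose first that $p\xrightarrow{\tau}p'$. If $p'\gtrsim_hp_0$, then $q$ answers by not moving. Otherwise $p_0\xrightarrow{\tau}p_0'$ with $p'\gtrsim_hp_0'$, and $q_0\overset{\tau}{\Rightarrow}q_0'$ with $(p_0',q_0')\in R_\beta$. Repeated use of clause 3 gives $q\overset{\tau}{\Rightarrow}q'\gtrsim_hq_0'$, so $(p',q')\in u(R_\beta)$.

Suppose next that $p\xrightarrow{a}p'$ with $a$ visible. Then $p_0\xrightarrow{a}p_0'\approx p'$, and $q_0\overset{a}{\Rightarrow}q_0'$ with $(p_0',q_0')\in R_\beta$. Since $q\approx q_0$, we have $q\overset{a}{\Rightarrow}q'\approx q_0'$. By Lemma 5.3, $R_\beta$ is an equivalence containing $\approx$, so $(p',q')\in R_\beta$.

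*Par.* For each component $p_k$ that moves, let $q_k$ answer in $R_\beta$. These answers combine into a weak transition of $q_1\parallel_Aq_2$. Both pairs of components are then in $R_\beta$.

*Concat.* If $p_1\ne\epsilon$, the challenge comes from a transition $p_1\xrightarrow{\mu}p_1'$ with $\mu\ne\checkmark$. An answer $q_1\overset{\mu}{\Rightarrow}q_1'$ in $R_\beta$ gives an answer $q_1\mathbin{+\!\!+}q_2\overset{\mu}{\Rightarrow}q_1'\mathbin{+\!\!+}q_2$ in $u(R_\beta)$.

If $p_1=\epsilon$, its $\checkmark$-transition has an answer, because $R_\alpha\subseteq F_k(\top)$ for all $k$. So $q_1\mathbin{+\!\!+}q_2\overset{\tau}{\Rightarrow}q_2$. The challenge is a transition of $p_2$, and $q_2$ answers it in $R_\beta$. ∎

**Lemma 5.5 (Hide).** *If all labels in $A$ have level below $i$, then every $i$-stable approximant is closed under hiding $A$.*

*Proof.* We use induction on $\alpha$. Let $R_\alpha\ne\top$ be $i$-stable, and put $y=\{(p\backslash A,q\backslash A)\mid(p,q)\in R_\alpha\}$.

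A transition of $p\backslash A$ of level below $i$ comes from a transition of $p$ of level below $i$. The state $q$ answers it in $R_\alpha$, and hiding $A$ in that answer gives an answer in $y$.

A transition of level $j\ge i$ comes from a transition of $p$ with the same label. The state $q$ answers it in each $j$-stable $R_\beta$ with $\beta<\alpha$. Such an $R_\beta$ is $i$-stable, so it is closed under hiding by the induction hypothesis. Lemma 4.3 gives $y\subseteq R_\alpha$. ∎

*Proof of Theorem 5.2.* Items 1 and 2 follow from Theorem 3.6 and Lemma 4.2. Item 3 follows from Theorem 3.6, the symmetry of the approximants, and Lemmas 5.3–5.5. Item 4 is Theorem 3.8.

On streams, Step specializes to $\tau$-Step and $\beta$-Step. TransH implies TransD, and Concat with Final implies ConcatC. The three examples of Section 2.3 prove the last sentence. ∎

### 5.3 Practical Use of the Theory

We return to system (1). Take $n=3$. Give the event $0$ level 3 and all other visible labels level 2, so that hiding $1$ has priority 5. Let $X=\{(s_0,t_0),(s_1,t_1)\}$. By Acc, it suffices to prove $X\subseteq E(\emptyset,X,\emptyset,X,\emptyset,X)$. For the first pair:

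$$
\begin{aligned}
&(s_0,t_0)\in E(\emptyset,X,\emptyset,X,\emptyset,X)\\
\Longleftarrow\ &\bigl(0\cdot(s_1\backslash\{1\}),\ 0\cdot(t_1\backslash\{1\})\bigr)\in E(\emptyset,\emptyset,\emptyset,X,\emptyset,X)&&\text{TransU}\\
\Longleftarrow\ &(s_1\backslash\{1\},\ t_1\backslash\{1\})\in E(X,X,X,X,X,X)&&\text{Step}\\
\Longleftarrow\ &(s_1,t_1)\in X&&\text{Hide, Base.}
\end{aligned}
$$

For the second pair, TransU and Step leave the goal

$$(s_0\mathbin{+\!\!+}s_1,\ t_0\mathbin{+\!\!+}t_1)\in E(X,X,X,X,\emptyset,X),$$

which Concat and Base close. The fifth component of this last context is empty, so applying Hide here would lock $X$ again. This is what blocks the circular argument of Section 2.3.

### 5.4 The Four-Parameter Theory of Streams

In this subsection the states are streams and $n=2$. Write $s\approx_mt$ if the observations of $s$ and $t$ agree after truncation to length at most $m$. Put

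$$L_{m,k}={\approx_{m+1}}\cup\{(s,t)\in{\approx_m}\mid\mathrm{lead}(s)\ge k,\ \mathrm{lead}(t)\ge k\}.$$

**Theorem 5.6 (Explicit form).** *The approximants are $R_{\omega m+k}=L_{m,k}$ and $R_{\omega^2}={\approx}$. The set $K_2$ consists of the relations $\approx_m$ and $\approx$. Hence $E$ validates a monotone map at priority 1 exactly when every $L_{m,k}$ is closed under it, and at priority 3 exactly when every $\approx_m$ is.*

*Proof.* The relation $L_{m,0}={\approx_m}$ is 2-stable, because $\tau$-transitions preserve observations. For $k>0$, the pair $(\tau^k0^m1\epsilon,\ \tau^k0^m2\epsilon)$ shows that $L_{m,k}$ is not. So the successor step of the induction amounts to

$$L_{m,k+1}=L_{m,k}\cap F_1(L_{m,k})\cap F_2(\approx_m).$$

A pair in $\approx_{m+1}$ belongs to the right-hand side. So does a pair in $\approx_m$ with at least $k+1$ leading $\tau$s on both sides: answer each $\tau$ by one $\tau$.

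Conversely, let $(s,t)\in L_{m,k}\setminus L_{m,k+1}$. Then $s\not\approx_{m+1}t$, and we may assume $\mathrm{lead}(s)=k$. If $k=0$, then $s$ has a visible transition, and an answer in $\approx_m$ would give $s\approx_{m+1}t$. If $k>0$, the $\tau$-transition of $s$ leaves only $k-1$ leading $\tau$s, so it has no answer in $L_{m,k}$.

At limits, $\bigcap_kL_{m,k}={\approx_{m+1}}$ and $\bigcap_m{\approx_m}={\approx}$. The last sentence of the theorem follows from Theorem 3.6. ∎

Maximality cannot be improved to being greatest without further assumptions.

**Lemma 5.7.** *There is no greatest theory satisfying the rules of Figure 1.*

*Proof.* Take the three-level scale of Section 5.3 and forget $K_3$. By Theorem 3.6, the theory of the resulting scale satisfies Figure 1. For the event $0$, use $c^4\subseteq c^6$.

Let $R$ be the first 3-stable approximant other than $\top$. It contains $(0\,1\epsilon,\ 0\,2\epsilon)$ by Lemma 4.3. It omits $(1\,1\,1\epsilon,\ 1\,1\,2\epsilon)$ because $R\subseteq F_2(R)$. So $R$ belongs to the second chain of this scale and is incomparable with $\approx_2$. This scale therefore differs from that of Theorem 5.6, and Theorem 3.8 gives two distinct maximal theories. ∎

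Behind visible steps, however, a natural class of contexts singles out our theory. A *transducer* is a deterministic state machine that reads a stream and copies its $\tau$s. On an event, it either emits one event and changes state, or *halts*, continuing with a stream determined by its state and the label read. On $\checkmark$ it always halts. Each transducer $T$ gives a technique $R\mapsto\{(Ts,Tt)\mid(s,t)\in R\}$.

Every $\approx_m$ is closed under these techniques. Indeed, if $s\approx_mt$, then either the observations agree or they begin with the same $m$ events. In the second case $T$ either halts on one of these events or emits the same $m$ events on both sides. So $E$ validates transducers at priority 3.

**Theorem 5.8 (Greatest behind visible steps).** *Let $E'$ be a theory on streams with $n=2$ and $E'(\bot)={\approx}$. Suppose that it validates $\beta$-Step at priority 4, and symmetry, transitivity and all transducers at priority 3. Then $E'(r,r,r,g)\subseteq E(r,r,r,g)$ for all $r\subseteq g$. Moreover, every map that $E'$ validates at priority 3 or 4 is validated by $E$ at the same priority.*

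*Proof.* Choose a scale $K'$ with bottom $\approx$ and $E'\sqsubseteq E_{K'}$. Its theory validates all the rules that $E'$ does. The value $E_{K'}(r,r,r,g)=h'_3(r)\cup h'_4(g)$ depends only on $K'_2$, and so does validity at priorities 3 and 4. It therefore suffices to show $K'_2=K_2$.

Let $d\in K'_2$ with $d\ne{\approx}$. It is an equivalence that contains $\approx$ and is closed under transducers. Let $m$ be greatest with $d\subseteq{\approx_m}$, and pick $(s,t)\in d\setminus{\approx_{m+1}}$. The observations of $s$ and $t$ begin with the same $m$ events. By symmetry, we may assume that $\mathrm{obs}(t)$ continues with a label $\ell$ and that $\mathrm{obs}(s)$ does not.

Let $w$ be any word of $m$ events and $v$ any stream. Consider the transducer that emits $w$ while reading the first $m$ events, and then halts, with $v$ on the label $\ell$ and with $\tau^\omega$ on any other label. Applied to $(s,t)$, it shows that $(w\tau^\omega,wv)\in d$. By symmetry and transitivity, $d$ relates all streams whose observations begin with $w$. Hence $d={\approx_m}$, and $K'_2\subseteq K_2$.

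Conversely, ${\approx_0}=\top$ belongs to $K'_2$. If ${\approx_m}\in K'_2$, then by $\beta$-Step the next element of $K'_2$ contains $(0^{m+1}1\epsilon,\ 0^{m+1}2\epsilon)$. So that element is $\approx_{m+1}$. ∎

### 5.5 Essential Need for the Additional Parameters

Say that a guard *protects* a technique if the technique is validated at a priority no higher than that of the guard. A hypothesis unlocked by the guard then survives the technique. In Theorem 5.2, a label of level $j\ge2$ protects $\mathcal U$ and the hiding of labels of lower level. No theory with fewer levels offers this protection.

**Theorem 5.9 (Number of levels).** *Let $E'$ be a theory on streams with $2n$ parameters and $E'(\bot)\subseteq{\approx}$. Let $a_1=\tau$, and let $a_2,\dots,a_N$ be events. Suppose that $E'$ validates each map $R\mapsto a_j\cdot R$ at an even priority $q_j$. Suppose also that, for $j\ge2$, this guard protects $\mathcal U$ and the hiding of each $\{a_k\}$ with $2\le k<j$. Then $q_1<\dots<q_N$, and so $n\ge N$.*

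*Proof.* Suppose that $q_k\ge q_{k+1}$. Then $a_k$ protects $\mathcal U$ and, if $k\ge2$, the hiding of $\{a_k\}$. Choose distinct events $b,b'$ other than $a_k$. Put $X=\{(a_kb\epsilon,\ a_kb'\epsilon)\}$ and $\Gamma=\bot+X$.

The relation $E'(\Gamma{\uparrow}q_k)$ contains $X$ by Base. It is closed under the protected techniques, because shifts by priorities up to $q_k$ leave $\Gamma{\uparrow}q_k$ unchanged. So it contains $(b\epsilon,b'\epsilon)$. The guard gives $X\subseteq E'(\Gamma)$, and Acc gives $X\subseteq E'(\bot)\subseteq{\approx}$, a contradiction. ∎

## 6 Discussion and Related Work

**Paco and the companion.** The accumulation rule is due to Hur et al. [2013]. The split between unlocked and guarded knowledge, and the four-parameter interface, are due to Zakowski et al. [2020]. They also treat interaction trees, whose typed bind operation we have not considered.

The idea of rounding knowledge up to a chain of approximants comes from the descriptions of the companion by Parrow and Weber [2016] and by Schäfer and Smolka [2017]. Their chain is a scale with $n=1$. We use several nested chains and prove a converse: every maximal theory arises in this way. The inconsistency between the companion and `euttG` thus concerns one particular chain. Theorem 5.6 gives a chain, of length $\omega^2$, that does support `euttG`.

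**Distinguishing internal and visible steps.** Sangiorgi and Milner [1992] showed that unrestricted rewriting is unsound, and used expansion [Arun-Kumar and Hennessy 1992] to repair it. Pous [2007] allows weak bisimilarity and transitivity on visible actions, for two kinds of step and without incremental reasoning. Our stability condition and Lemma 5.3 adapt his requirement that the relations involved be simulations for internal steps.

Aristizábal et al. [2016] introduced diacritical progress, and Biernacki et al. [2019] built a companion for it. Our comparisons concern the conditions stated in Definition 4.4. To our knowledge, none of these works gives an exact soundness criterion, a classification of maximal incremental theories, or a hierarchy of more than two guards.

**Other related works.** Priorities and their ordinal measures come from parity games [Jurdziński 2000]. Hasuo et al. [2016] give lattice-theoretic progress measures for nested fixed points, and Baldan et al. [2020] study up-to techniques for such systems. The first half of Corollary 3.9 is a relative of the soundness and completeness of progress measures. Theorems 3.7 and 3.8 go further, covering judgements with hypotheses and whole theories. Correnson et al. [2026] apply parameterized coinduction to fair simulations.

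The danger of a context that consumes its own guard is the reason for the sequentiality condition in Milner's [1989] unique-solution theorem. Durier et al. [2018, Lemma 3.10] obtain unique solutions in CCS when variables are guarded by prefixes that cannot synchronize. Hide rests on the same intuition. It makes it an incremental rule, which can be combined in one proof with transitivity and with weaker guards, including $\tau$.

## A Appendix

### A.1 Rewriting Need Not Be Diacritically Compatible

**Lemma A.1.** *There is a countably branching transition system with one visible label on which, for the functors $F_1,F_2$ of Section 5.1, no diacritically compatible pair $S,W$ satisfies $\mathcal U\sqsubseteq W^*$.*

*Proof.* Put $d_0=\top$ and $d_{\alpha+1}=\nu x.\,F(x,d_\alpha)$, with meets at limits. By monotonicity and induction, this sequence descends and satisfies $F(d_\alpha,d_\alpha)\subseteq d_\alpha$.

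We first show that, for any compatible pair, each $d_\alpha$ is closed under $S$ and $W$. Only the successor case needs an argument. Let $d=d_\alpha$ and $d'=d_{\alpha+1}$. The sequence $c_0=d$, $c_{\xi+1}=F(c_\xi,d)$, with meets at limits, descends to $d'$. By (a), each $c_\xi$ is closed under $S$.

Put $y=S^*(d'\cup W(d'))$. Then $y\subseteq d$, and (b) gives $W(d')\subseteq F(y,d)$. So $y\subseteq c_\xi$ implies $y\subseteq c_{\xi+1}$. Hence $y\subseteq d'$, as required.

It remains to find a system in which $d_{\omega+1}$ is not closed under $\mathcal U$. Let $a^j$, for $j\le\omega$, be a state that performs exactly $j$ transitions labelled $a$. In CCS notation, put

$$Q'=\sum_{j<\omega}\tau.a^j,\qquad Q=Q'+\tau.a^\omega,\qquad P=a.Q+a.a^\omega.$$

For finite $j$ and $k$, induction on $k$ shows that $(a^\omega,a^j)\in d_k$ exactly when $j\ge k$. So $(Q,Q')\in d_k$ for every finite $k$: the move to $a^\omega$ is answered by a move to $a^k$, and every other move is answered identically. Hence $(Q,Q')\in d_\omega$ and $(a.Q,\ a.Q')\in d_{\omega+1}$.

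We also have $P\approx a.Q$, so $(P,a.Q')\in\mathcal U(d_{\omega+1})$. But $a.Q'$ can answer $P\xrightarrow{a}a^\omega$ only by reaching $Q'$ or some finite $a^j$. We have $(a^\omega,a^j)\notin d_{j+1}$, and $(a^\omega,Q')\notin d_1$ because of the challenge $Q'\xrightarrow{\tau}a^0$. Therefore $(P,a.Q')\notin d_{\omega+1}$. ∎
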